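# Approximation by narrow neural networks through repeated squaring

Claude

*Autonomous unpublished manuscript*

**Abstract**

A short proof is given of Gripenberg's theorem that networks with $d+d'+2$ nodes in each hidden layer approximate every continuous function from $\mathbb R^d$ to $\mathbb R^{d'}$. The only nonlinear operation needed is the squaring of one coordinate, which produces exponential functions when it is repeated. A separate argument shows that $d+d'$ nodes suffice under the same hypothesis.

*Keywords:* Approximation; Neural network; Bounded width; Exponential sums

## 1. Introduction and statement of results

This note gives a short proof of the theorem of Gripenberg [6] that multilayer perceptron networks with $d$ inputs, $d'$ outputs and $d+d'+2$ nodes in each hidden layer are universal approximators. It rests on the formula
$$e^u=\lim_{n\to\infty}\bigl(1+2^{-n}u\bigr)^{2^n}, \tag{1}$$
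in which the power is obtained by squaring one number $n$ times.

In [6] the target function is replaced by a polynomial, whose monomials are built one factor at a time. Each multiplication takes three nodes while only two are free, so a node that carries an input has to serve twice. Two kinds of layers are constructed, and three error bounds are followed through an induction over the monomials and their factors.

Kidger and Lyons [10] obtain the same number of nodes under a weaker smoothness assumption, by separating two cases. If the node function is not a polynomial, they invoke the approximation theorem for one hidden layer [11]. If it is a polynomial, they simulate a network of squaring nodes, which evaluates polynomials by means of products and approximate reciprocals. The approach of Hwang [8] through diffeomorphisms relies on [10] for general node functions.

Here we use exponentials instead of monomials. Since each squaring in (1) may overwrite its argument, nothing has to be stored besides the input and a partial sum, and the two free nodes are exactly what one square requires. The network never multiplies two different variables, no node serves twice, and there are no cases. Beyond calculus, only the Weierstrass theorem is used.

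The separate ingredients are known. Carrying the input and the partial sums through the layers by a first difference quotient is taken from [6]. The symmetric second difference, and the use of continuity of composition in place of error bounds, are found in [10, Section 4.3]. Formula (1) is the simplest form of the scaling and squaring method of numerical analysis [13], and the density of exponential sums is classical, see e.g. [4]. Repeated squaring also enters the computation of reciprocals in [10], and in [3] a polynomial node function is iterated to raise its degree, with no bound on the number of nodes. The contribution here is the observation that (1) replaces all the polynomial arithmetic of [6,10] within the prescribed number of nodes.

We use the following terminology.

**Definition 1.** Let $\sigma\in\mathscr C(\mathbb R;\mathbb R)$ and $k\ge1$. A *network of width $k$* from $\mathbb R^p$ to $\mathbb R^q$ is a function
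$$A_L\circ\sigma\circ A_{L-1}\circ\cdots\circ\sigma\circ A_1,\qquad L\ge2,$$
where the maps $A_j$ are affine, all the intermediate spaces are $\mathbb R^k$, and $\sigma$ acts on each component.

In the notation of [6] these are the members of $MLP(p,q,\sigma,k,L)$ with $L\ge 2$. Throughout, limits of functions and terms $o(\cdot)$ are understood to be uniform on compact sets. This is the convergence given by the metric of [6].

The theorem to be proved is the following.

**Theorem 2** (Gripenberg). *Let $d,d'\ge1$, and let $\sigma\in\mathscr C(\mathbb R;\mathbb R)$ be of class $\mathscr C^2$ near a point $\tau_*$ at which $\sigma''(\tau_*)\ne0$. Then the networks of width $d+d'+2$ from $\mathbb R^d$ to $\mathbb R^{d'}$ are dense in $\mathscr C(\mathbb R^d;\mathbb R^{d'})$.*

Section 2 contains the entire proof. As a supplement, Section 3 shows that with somewhat more work the exponentials can be produced without the two free nodes.

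**Theorem 3.** *Theorem 2 remains true with $d+d'$ in place of $d+d'+2$.*

This is the width obtained in [7] for $\sigma(t)=\max\{t,0\}$. It cannot be lowered in general: for $\sigma=\tanh$ it is the least possible when $d'=1$ [9], and also when $d\in\{2,3,4,7,8\}$ and $d'\le d$ [2]. The case $d=d'=1$, $\sigma(t)=t^2$ answers, for functions of one variable, the question about width two raised in [10, Section 4.2]. The proof regards layers as small time steps of a flow, an idea developed in [12]. General approximation theorems for flows generated by affine vector fields and one nonlinear field are given in [1,5]. Theorem 3 is close to these in spirit, but its proof does not use them.

## 2. Proof of Theorem 2

Put $k=d+d'+2$, and call a function *attainable* if it is a limit of networks of width $k$. Limits of attainable functions are attainable. So are their compositions with each other and with affine maps. For networks this holds because two adjacent affine maps merge into one. It passes to limits $F_n\to F$, $G_n\to G$ because
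$$|G_n\circ F_n-G\circ F|\le|(G_n-G)\circ F_n|+|G\circ F_n-G\circ F|,$$
and on a compact set $F$ and all the $F_n$ take values in one closed ball, on which $G_n\to G$ uniformly and $G$ is uniformly continuous.

Near $\tau_*$ the function $\sigma''$ has no zero, so $\sigma'$ has at most one. Fix a point $\tau$ there with $\sigma'(\tau)\sigma''(\tau)\ne0$. By Taylor's formula, as $h\to0$,
$$\frac{\sigma(\tau+ht)-\sigma(\tau)}{h\sigma'(\tau)}\to t,\qquad
\frac{\sigma(\tau+ht)-2\sigma(\tau)+\sigma(\tau-ht)}{h^2\sigma''(\tau)}\to t^2. \tag{2}$$
Since $\sigma(\tau)$ is a constant, the first quotient takes one node and the second takes two. Apply the first to each component of $\mathbf x\in\mathbb R^d$ and $\mathbf y\in\mathbb R^{d'}$, and the second to $t\in\mathbb R$. This gives a network with one hidden layer of $d+d'+2$ nodes, and therefore
$$S(\mathbf x,\mathbf y,t)=(\mathbf x,\mathbf y,t^2)$$
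is attainable.

Let $\mathbf w\in\mathbb R^d$ and $\mathbf c\in\mathbb R^{d'}$. Apply first the affine map $(\mathbf x,\mathbf y)\mapsto(\mathbf x,\mathbf y,1+2^{-n}\langle\mathbf w,\mathbf x\rangle)$, then $n$ copies of $S$, and then the affine map $(\mathbf x,\mathbf y,t)\mapsto(\mathbf x,\mathbf y+t\mathbf c)$. The result is the attainable function
$$(\mathbf x,\mathbf y)\mapsto\Bigl(\mathbf x,\ \mathbf y+\bigl(1+2^{-n}\langle\mathbf w,\mathbf x\rangle\bigr)^{2^n}\mathbf c\Bigr).$$
The convergence in (1) is uniform for bounded $u$, so
$$T_{\mathbf w,\mathbf c}(\mathbf x,\mathbf y)=\bigl(\mathbf x,\ \mathbf y+e^{\langle\mathbf w,\mathbf x\rangle}\mathbf c\bigr) \tag{3}$$
is attainable.

Starting from $\mathbf x\mapsto(\mathbf x,\mathbf 0)$, applying finitely many maps (3), and keeping the last $d'$ components, we find that every sum
$$\mathbf x\mapsto\sum_{j=1}^m e^{\langle\mathbf w_j,\mathbf x\rangle}\mathbf c_j \tag{4}$$
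is attainable. These sums are dense. Indeed, let $\mathbf f\in\mathscr C(\mathbb R^d;\mathbb R^{d'})$ and $r,\varepsilon>0$. By the Weierstrass theorem, some $\mathbb R^{d'}$-valued polynomial $\mathbf p(v_1,\dots,v_d)$ is within $\varepsilon$ of $\mathbf f(\log v_1,\dots,\log v_d)$ on $[e^{-r},e^r]^d$. Then $\mathbf p(e^{x_1},\dots,e^{x_d})$ has the form (4) and is within $\varepsilon$ of $\mathbf f$ on $[-r,r]^d$. Hence $\mathbf f$ is attainable. $\square$

## 3. Proof of Theorem 3

Now let attainability refer to the width $k=d+d'$. The first and last paragraphs of Section 2 do not depend on the value of $k$, so it suffices to attain the maps (3). Fix $\mathbf w$ and put
$$E_s(\mathbf x,\mathbf y)=\bigl(\mathbf x,\ e^{s\langle\mathbf w,\mathbf x\rangle}\mathbf y\bigr),\qquad s\in\mathbb R,$$
so that $E_s\circ E_t=E_{s+t}$. For $\mathbf z=(\mathbf x,\mathbf y)$ we have
$$T_{\mathbf w,\mathbf c}(\mathbf z)=E_1\bigl(E_{-1}(\mathbf z)+(\mathbf 0,\mathbf c)\bigr).$$
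Since $E_{-1}$ is $E_1$ with $-\mathbf w$ in place of $\mathbf w$, we need only show that $E_1$ is attainable for every $\mathbf w$.

Let $\varphi_h(t)$ be the first quotient in (2). Taylor's formula gives
$$\varphi_h(t)=t+\gamma ht^2+o(h),\qquad \gamma=\frac{\sigma''(\tau)}{2\sigma'(\tau)}\neq0.$$
Below, $\varphi_h$, squaring, and the addition of a scalar act on each component of a vector. The function
$$\Phi_h(\mathbf x,\mathbf y)=\bigl(\varphi_{h^2}(\mathbf x),\varphi_h(\mathbf y)\bigr)=(\mathbf x,\ \mathbf y+\gamma h\mathbf y^2)+o(h)$$
is a network of width $k$. Write $u=\langle\mathbf w,\mathbf x\rangle/(4\gamma)$, and let $P$ be the invertible linear map $P(\mathbf x,\mathbf y)=(\mathbf x,\mathbf y+u)$. Then
$$\begin{aligned}
(P^{-1}\circ\Phi_h\circ P)(\mathbf x,\mathbf y)&=\bigl(\mathbf x,\ \mathbf y+\gamma h(\mathbf y+u)^2\bigr)+o(h),\\
(P\circ\Phi_{-h}\circ P^{-1})(\mathbf x,\mathbf y)&=\bigl(\mathbf x,\ \mathbf y-\gamma h(\mathbf y-u)^2\bigr)+o(h).
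\end{aligned}$$
Let $R_h$ be the composition of these two networks. The terms of order $h$ add, and therefore
$$R_h(\mathbf x,\mathbf y)=(\mathbf x,\ \mathbf y+4\gamma hu\,\mathbf y)+o(h)=E_h(\mathbf x,\mathbf y)+o(h). \tag{5}$$

It remains to check, as in the convergence proof for Euler's method, that the $n$-fold iterate $R_h^n$ with $h=1/n$ tends to $E_1$. Fix $r>0$. On each bounded set the maps $E_s$, $|s|\le2$, are uniformly bounded and have a common Lipschitz constant. Hence (5) gives numbers $\delta_n\to0$ such that
$$|(E_{-s-h}\circ R_h\circ E_s)(\mathbf z)-\mathbf z|\le\frac{\delta_n}{n},\qquad |\mathbf z|\le r+1,\quad 0\le s\le1. \tag{6}$$
Take $n$ so large that $\delta_n\le1$. For $|\mathbf z_0|\le r$ put $\mathbf z_j=E_{-jh}(R_h^j(\mathbf z_0))$, so that
$$\mathbf z_{j+1}=(E_{-jh-h}\circ R_h\circ E_{jh})(\mathbf z_j).$$
By induction, $|\mathbf z_j-\mathbf z_0|\le j\delta_n/n$ for $0\le j\le n$, since this bound keeps $\mathbf z_j$ in the ball where (6) applies. The case $j=n$ shows that $E_{-1}\circ R_{1/n}^n$ tends to the identity. Composing with $E_1$, we obtain $R_{1/n}^n\to E_1$, and so $E_1$ is attainable. $\square$
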